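# Multi-Class Support Vector Machine with Unregularized Bias: Sharp Sensitivity and Lower Bounds for Private Weight Release

Claude

*Autonomous unpublished manuscript*

## Abstract

Weight perturbation gives a support vector machine (SVM) differential privacy (DP) by adding noise proportional to the sensitivity of its weights. Park, Choi and Lee applied it to all-in-one multi-class SVMs, arguing that a single access to each sample keeps the sensitivity independent of the number of classes $c$. We determine how far this holds when the class biases are unregularized. For every convex piecewise linear hinge-type loss that is symmetric in the classes and depends only on score differences, we give an exact formula for the best constant $\Gamma$ in the sensitivity bound $\Gamma C/n$, where $C$ is the regularization parameter and $n$ the sample size. For the Crammer–Singer SVM with even $c$, it is $4\sqrt c$, against at most $2\sqrt2$ without bias. Relative to the size of its slopes, no loss in the family avoids a factor of order $\sqrt c$, and a kink involving exactly three classes makes $\Gamma$ exponential in $c$.

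We also prove worst-case lower bounds for all $(\epsilon,\delta)$-DP mechanisms that release the weights. They assume that the dimension exceeds $c$, that $10\delta\le\epsilon\le1$, and that $C$ and $n\epsilon/C$ are large enough in terms of $c$. Each Crammer–Singer weight then requires error $\Omega(\sqrt c\,C/(n\epsilon))$. For a standard Fisher-consistent hinge loss, the optimal error is $(n\epsilon)^{-1/2}$ rather than $(n\epsilon)^{-1}$ over an exponentially long range of $n$, up to factors polynomial in $c$, $C$ and the dimension.

## 1 Introduction

Differential privacy [2] limits what a trained model reveals about any one training sample. A simple way to obtain it is to train the model and perturb its weights. If the loss is Lipschitz and all parameters are regularized, strong convexity shows that one sample moves the weights by $O(C/n)$ [3, 4, 5].

Park, Choi and Lee [1] carried this method to multi-class SVMs. They observed that one-versus-rest (OvR) training uses each sample in $c$ problems, whereas an all-in-one SVM uses it in one. Their Theorem 1 states the sensitivity $\frac{2C}{n}\sqrt{\lambda_{\max}(G)}$, where $G$ is the Gram matrix of the class encodings. They evaluate it as $2\sqrt2\,C/n$ for the Crammer–Singer SVM (CS-SVM).

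The dual program to which their theorem refers, Equation (10) of [1], has one equality constraint per class. These constraints come from unregularized biases, and the proof in [1] omits them. Without bias, the bound $2\sqrt2\,C/n$ is correct. With bias, the objective is not strongly convex, and the usual argument does not apply.

In this paper, we find the sensitivity in that case and show that the difference affects every private mechanism.

1. We give an exact formula for the sensitivity constant of every hinge-type loss in the sense of Definition 2 (Theorem 1). For CS-SVM with even $c$, it equals $4\sqrt c$, which is no better than OvR.
2. We show that changing the loss within this family cannot remove the factor $\sqrt c$, and can make it exponential (Theorem 2).
3. We show that penalizing the bias of CS-SVM with weight $\mu\le1$ gives the constant $\Theta(\min\{\sqrt c,\mu^{-1/4}\})$, improving the usual $O(\mu^{-1/2})$ (Theorem 3).
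4. For $d>c$, $10\delta\le\epsilon\le1$, and large enough $C$ and $n$, we obtain lower bounds for arbitrary DP releases of the weights (Theorems 4 and 5). For a Fisher-consistent loss, the bias changes the rate in $n$ until $n$ is exponential in $c$.

## 2 Backgrounds

### 2.1 Differential Privacy

A dataset consists of $n$ records $(x_i,y_i)$ with $x_i\in\mathbb R^d$, $\|x_i\|\le1$ and $y_i\in[c]$. Neighboring datasets differ by replacing one record. Unmarked norms are Euclidean for vectors and Frobenius for matrices.

**Definition 1** (Differential privacy [2]). A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal M(D)\in O]\le e^\epsilon\Pr[\mathcal M(D')\in O]+\delta$ for all neighbors $D,D'$ and all events $O$.

We assume $0<\epsilon\le1$ and $0\le\delta\le\epsilon/10$ throughout, and use three standard facts.

**Remark 1** (Gaussian mechanism [2]). If $\delta>0$, a statistic of $L_2$ sensitivity $\Delta$ can be released with Gaussian noise of standard deviation $O(\Delta\sqrt{\log(1/\delta)}/\epsilon)$ per entry.

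**Remark 2** (Two-point bound). Let $m=\lfloor1/\epsilon\rfloor\ge1/(2\epsilon)$. Suppose that $D,D'$ differ in at most $m$ records, and that a statistic differs on them by $\Delta$ in some seminorm. Then every $(\epsilon,\delta)$-DP estimate has expected error at least $\Delta/10$ on one of them. Indeed, group privacy gives $\Pr[\mathcal M(D)\in O]\le e\Pr[\mathcal M(D')\in O]+(e-1)/10$. The error therefore cannot be below $\Delta/2$ with probability $4/5$ on both datasets.

**Remark 3** (Exponential mechanism [6, 7]). Let $F_D$ be convex on a fixed convex body in $\mathbb R^p$, with $|F_D-F_{D'}|\le\Delta$ for neighbors. Sampling with density proportional to $\exp(-\epsilon F_D/(2\Delta))$ is $(\epsilon,0)$-DP. The expected excess over $\min F_D$ is at most $2p\Delta/\epsilon$.

### 2.2 Multi-class Support Vector Machine

Let $c\ge4$ and $\kappa=C/n$. Write $H=\{s\in\mathbb R^c:\sum_ks_k=0\}$, and let $\Pi$ be the orthogonal projection onto $H$.

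**Definition 2** (Hinge-type loss). A hinge-type loss consists of functions $\ell_1,\dots,\ell_c:\mathbb R^c\to[0,\infty)$, each a maximum of finitely many affine functions, such that:

- $\ell_y(s+t\mathbf 1)=\ell_y(s)$ for all $t\in\mathbb R$;
- $\ell_{\pi y}(\pi s)=\ell_y(s)$ for every permutation $\pi$ of the classes;
- $\ell_y(0)>0$, and $\ell_y$ vanishes on some nonempty open set.

Examples are the losses of Crammer and Singer [8] and Weston and Watkins (WW) [9], and the Fisher-consistent (FC) loss of [10, 11]:

$$
\ell^{\rm CS}_y(s)=\max_k\big(1[k\ne y]+s_k-s_y\big),\qquad \ell^{\rm WW}_y(s)=\sum_{k\ne y}(1+s_k-s_y)_+,
$$

$$
\ell^{\rm FC}_y(s)=\max_{\emptyset\ne I\subseteq[c]}\phi_I(s)-s_y,\qquad \phi_I(s)=1+\frac{\sum_{k\in I}s_k-1}{|I|}.
$$

The all-in-one SVM minimizes

$$
F_D(W,b)=\tfrac12\|W\|^2+\tfrac\mu2\|b\|^2+\kappa\sum_{i=1}^n\ell_{y_i}(W^\top x_i+b)\tag{1}
$$

over $W\in\mathbb R^{d\times c}$ and $b\in\mathbb R^c$. Unless stated otherwise, the bias is *free*, meaning that $\mu=0$. This is a convex quadratic program that is bounded below, so a minimizer exists. Its weight matrix $W_D$ is unique. A pair $(W,b)$ is optimal exactly when there are subgradients $g_i\in\partial\ell_{y_i}(W^\top x_i+b)$ with

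$$
W=-\kappa\sum_ix_ig_i^\top,\qquad \mu b=-\kappa\sum_ig_i.\tag{2}
$$

**Definition 3** (Slopes and kinks). A *slope* is the gradient of some $\ell_y$ at a point of differentiability. A *kink* is a nonzero vector $\nu=g^+-g^-$ such that, for some $y$, some $a$, and all small $z$,

$$
\ell_y(a+z)=\ell_y(a)+\max\{\langle g^+,z\rangle,\langle g^-,z\rangle\}.\tag{3}
$$

Slopes and kinks form finite, permutation-invariant subsets of $H$. The kinks span $H$, because the permutations of any nonzero vector in $H$ do. Maximizing over slopes $g$, put

$$
\omega=\max_{g,k,l}(g_k-g_l),\qquad L_1=\max_g\|g\|_1.
$$

For CS-SVM, $\omega=L_1=2$. If $b$ is fixed at zero, strong convexity bounds the sensitivity by $2\kappa\max_g\|g\|$.

## 3 Differentially Private Multi-Class SVM with Bias

### 3.1 Motivation: One Access Can Move Every Class

With a free bias, (2) requires $\sum_ig_i=0$. For CS-SVM, a slope $e_k-e_y$ is a unit of flow between two classes, and the requirement says that flow is conserved. When one record changes, the other support vectors must carry its flow back. If they connect the classes in a chain, the returning flow passes through every class and moves every weight vector.

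Table 1 shows the result. Its five all-in-one methods all access each sample once in the sense of [1], so the access count does not determine the sensitivity.

*Table 1: Worst-case sensitivity of the weights, in units of $C/n$. See Section 5.*

| Method | Without bias | With free bias |
|---|---|---|
| OvR, all classifiers jointly | $\le2\sqrt c$ | $\le4\sqrt c$ |
| CS-SVM | $\le2\sqrt2$ | $4\sqrt c$ for even $c$ |
| WW-SVM | $\le2c$ | $\Theta(c^{3/2})$ |
| M³-SVM, centered | $\le2$ | $\Theta(\sqrt c)$ |
| Top-3 SVM | $\le2\sqrt2$ | $\ge2^{\lfloor(c-4)/3\rfloor}$ |
| FC-SVM | $\le2\sqrt2$ | $\ge2^{\lfloor(c-1)/3\rfloor}$ |

### 3.2 Weight Perturbation with Bias

The following object describes a replaced record together with the support vectors that respond to it.

**Definition 4** (Linkage). A *linkage* in $\mathbb R^{d_0}$ consists of two *loads* $(x,g),(x',g')$ and *joints* $(x_j,\nu_j)_{j\le J}$. Here $g,g'$ are slopes, the $\nu_j$ are kinks, and all features lie in the unit ball. We require the matrices $(x_j,1)\nu_j^\top$ to be linearly independent. If $\mu=0$, we also require the $\nu_j$ to span $H$. The *response* $V$ is determined, together with $\lambda\in\mathbb R^J$ and $\beta\in H$, by

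$$
V=xg^\top-x'g'^\top-\sum_j\lambda_jx_j\nu_j^\top,\qquad \mu\beta=g-g'-\sum_j\lambda_j\nu_j,\tag{4}
$$

$$
\langle\nu_j,V^\top x_j+\beta\rangle=0\quad\text{for all }j.\tag{5}
$$

This square system in $(\lambda,\beta)$ is nonsingular. Indeed, when $g=g'=0$, it gives $\|V\|^2+\mu\|\beta\|^2=0$. Independence then gives $\lambda=0$, and $\beta=0$ follows from $\mu>0$ or from spanning.

For $\mu=0$, call a linkage *basic* if its kinks form a basis of $H$. Then $\lambda$ is the coordinate vector of $g-g'$ in that basis. Define

$$
\Gamma(\ell)=\max\Big\|xg^\top-x'g'^\top-\sum_{j=1}^{c-1}\lambda_jx_j\nu_j^\top\Big\|,\tag{6}
$$

where the maximum is over basic linkages in any dimension. Two lemmas connect linkages to datasets.

**Lemma 1** (Decomposition). *If $g\in\partial\ell_y(s)$ and $g'\in\partial\ell_y(s')$, then $g'-g$ is a nonnegative combination of kinks $\nu$ with $\langle\nu,s'-s\rangle\ge0$.*

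**Lemma 2** (Realization). *Fix $\mu\ge0$, a linkage in $\mathbb R^{d_0}$ with response $V$, and $\eta>0$. There is $C_0$ such that the following holds whenever $C\ge C_0$, $m\ge1$ and $n\ge C_0Cm$. There are datasets $D,D'$ of size $n$ in dimension $d_0+c$, differing in at most $m$ records, for which the first $d_0$ rows of $(W_{D'}-W_D)/(\kappa m)$ are within $\eta$ of $V$.*

**Theorem 1** (Exact sensitivity constant). *For every hinge-type loss with free bias,*

$$
\sup\ \frac nC\,\|W_D-W_{D'}\|=\Gamma(\ell),
$$

*where the supremum is over $n$, $C$, $d$ and neighboring datasets.*

Thus weight perturbation is private when calibrated to $\Gamma(\ell)C/n$, and no smaller constant bounds the sensitivity for all $n,C,d$. The size of $\Gamma$ depends on how many classes meet in a kink.

**Theorem 2** (Dependence on the number of classes). *Let $\ell$ be a hinge-type loss.*

*(a) Always, $\Gamma(\ell)\ge\omega\sqrt{(c-1)/2}$.*

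*(b) If every kink has exactly two nonzero entries, then $2\omega\sqrt{2\lfloor c/2\rfloor}\le\Gamma(\ell)\le2L_1\sqrt c$.*

*(c) If some kink has exactly $r$ nonzero entries, where $3\le r<c$, then $\Gamma(\ell)\ge\omega\,2^{\lfloor(c-r-1)/3\rfloor}$.*

A natural repair is to penalize the bias. Treating it as an extra feature bounds the constant for CS-SVM by $2\sqrt{2+2/\mu}$. The true dependence on $\mu$ is a fourth root.

**Theorem 3** (Penalized bias). *For CS-SVM with $0<\mu\le1$, and the same supremum as in Theorem 1,*

$$
\tfrac1{37}\sqrt{\min\{c,\mu^{-1/2}\}}\ \le\ \sup\frac nC\|W_D-W_{D'}\|\ \le\ 4\sqrt{\min\{c,1+\mu^{-1/2}\}}.
$$

Hence the constant stays bounded as $c$ grows exactly when $\mu$ stays bounded away from zero.

### 3.3 Lower Bounds for Arbitrary Mechanisms

In the chain of Section 3.1, each individual weight moves by only $O(C/n)$. One might therefore hope that another mechanism achieves per-entry error independent of $c$. We rule this out with a linkage that concentrates a constant fraction of the movement on one entry.

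**Theorem 4** (Per-entry error). *Suppose that a hinge-type loss has a kink with exactly two nonzero entries, and that the bias is free. There is $C_0=C_0(\ell)$ such that the following holds for $d\ge c+1$, $C\ge C_0$ and $n\epsilon\ge C_0C$. For every $(\epsilon,\delta)$-DP mechanism with output $\hat W$, and every fixed entry $(i,k)$,*

$$
\sup_D\ \mathbb E\,\big|\hat W_{ik}-(W_D)_{ik}\big|\ \ge\ \frac{\omega\sqrt c}{1200}\cdot\frac C{n\epsilon}.
$$

For CS-SVM and WW-SVM with $\delta>0$, correctly calibrated weight perturbation matches this within $O(\sqrt{\log(1/\delta)})$. For FC-SVM, the bias also changes the dependence on $n$.

**Theorem 5** (Slow rate). *Consider FC-SVM with free bias. There is an absolute constant $A$ such that, for $d\ge c+1$, $C\ge c^A$ and $n\epsilon\ge c^AC$, every $(\epsilon,\delta)$-DP mechanism satisfies*

$$
\sup_D\ \mathbb E\|\hat W-W_D\|\ \ge\ c^{-A}\min\Big\{2^{c/3}\frac C{n\epsilon},\ \sqrt{\frac C{n\epsilon}}\Big\}.
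$$

*Conversely, for $C\ge1$, some $(\epsilon,0)$-DP mechanism has expected error $O\big(\sqrt{cd\,C^{3/2}/(n\epsilon)}\big)$ on every dataset.*

For such $d$ and $C$, and $c^AC\le n\epsilon\le2^{2c/3}C$, the optimal error is therefore $(n\epsilon)^{-1/2}$ up to factors polynomial in $c,d,C$. Without bias, the same loss admits error $O(C\sqrt{cd\log(1/\delta)}/(n\epsilon))$.

All proofs are in Appendix A.

## 4 Related Works

Sensitivity bounds for regularized classifiers descend from the stability analysis of Bousquet and Elisseeff [3]. Chaudhuri et al. [4] and Rubinstein et al. [5] used such bounds for private binary classification. Multi-class versions appear in Hamm et al. [12] and van der Maaten and Hannun [13]. These arguments regularize all parameters. For binary SVMs with a free bias, Hush et al. [14] studied stability and Rubinstein and Aldà [15] bounded the sensitivity. The closest work is [1]. To our knowledge, the growth of the sensitivity with $c$ under free biases had not been determined.

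Our proofs borrow three ideas. Controlling a perturbed program through its basic solutions goes back to Hoffman [16], and $\Gamma$ is a relative of Stewart's condition number [17] and of circuit imbalance measures [18]. Designing data to satisfy prescribed optimality conditions is standard in machine teaching [19]. The linkage in Theorem 4 adds one class and two joints at a time, like the Henneberg construction in rigidity theory.

## 5 Examples

**CS-SVM.** Theorem 2(b) gives $4\sqrt{c-1}\le\Gamma\le4\sqrt c$, with equality on the right for even $c$. Equation (10) of [1] is the dual of (1) for this loss with free bias. Its Gram matrix is $I+\mathbf 1\mathbf 1^\top$ of order $c-1$, so $\lambda_{\max}(G)=c$. Both the literal value $2\sqrt c$ of their formula and their stated value $2\sqrt2$ are below $\Gamma$. Their Theorem 1 therefore fails for that program. Their primal (8) lists the bias as a variable but does not use it, and for that bias-free problem $2\sqrt2$ is valid.

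**OvR.** Our upper-bound proofs also apply to $c=2$. There $W=(w/2,-w/2)$, and (1) with the CS loss is the binary SVM with parameter $2C$. Hence a binary SVM with free bias and parameter $C$ has sensitivity at most $4C/n$. Stacking $c$ of them gives $4\sqrt c\,C/n$.

**WW-SVM and M³-SVM.** The WW loss has pairwise kinks, $\omega=c$ and $L_1=2(c-1)$. Thus $2c\sqrt{c-1}\le\Gamma\le4(c-1)\sqrt c$. The M³-SVM [20], as written in Equation (9) of [1], uses the same loss with the regularizer $\frac12\sum_{k<l}\|w_k-w_l\|^2=\frac c2\|W\Pi\|^2$. Its centered solution is the WW solution with parameter $C/c$.

**Top-$k$ SVM and FC-SVM.** The top-$k$ loss [21] is the positive part of the mean of the $k$ largest numbers $u_l=1[l\ne y]+s_l-s_y$. Choose a set $I$ of $k-1$ wrong classes with $\sum_{l\in I}u_l=0$, and make the other wrong classes much lower. This exhibits the kink $\frac1k(\mathbf 1_I-(k-1)e_y)$. For $3\le k<c$, Theorem 2(c) therefore applies with $r=k$ and $\omega\ge1$. The FC loss has $\omega=2$ and the kink $(2e_3-e_1-e_2)/6$; see Appendix A.5.

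## 6 Conclusion

With free biases, the sensitivity of an all-in-one SVM is set by the way the kinks of its loss can balance a changed slope. For CS-SVM, this costs a factor of order $\sqrt c$, which no private mechanism avoids per entry in the worst case. For losses with three-class kinks, the factor is exponential. Dropping the bias, or penalizing it with constant weight, restores the bound of [1] for CS-SVM up to a constant.

**Limitations.** Our lower bounds are worst-case and need $d>c$ and large $C$ and $n$. They concern recovery of the SVM weights, not classification accuracy. We make no claim about the experiments or the gradient method of [1]. We have not determined the optimal Frobenius error for CS-SVM with free bias.

## A Proofs

### A.1 Proof of Theorem 1

**Proof of Lemma 1.** Put $u=s'-s$, and let $\mathcal C$ be the cone generated by the kinks with $\langle\nu,u\rangle\ge0$. At any point $a$, the set $S=\partial\ell_y(a)$ is a polytope, and

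$$
\ell_y(a+z)=\ell_y(a)+\max_{p\in S}\langle p,z\rangle
$$

for small $z$. Moving $a$ slightly in a direction that exposes a vertex or an edge shows that the vertices of $S$ are slopes and its edge vectors are kinks.

Suppose that a vertex $q$ maximizes $\langle\cdot,u\rangle$ on $S$. For $p\in S$, the vector $p-q$ is a nonnegative combination of edges leaving $q$. Each such edge has nonpositive inner product with $u$, so $q-p\in\mathcal C$. By averaging, this holds for every maximizer $q$. Likewise, $p-q\in\mathcal C$ for every minimizer $q$. This already settles the case $u=0$.

Otherwise, cut the segment from $s$ to $s'$ into finitely many open pieces on which $\partial\ell_y$ is constant. Choose subgradients $q_1,\dots,q_T$ on them in order. Each $q_i$ maximizes $\langle\cdot,u\rangle$ over the subdifferential at the start of its piece and minimizes it at the end. Hence $q_1-g$, every $q_{i+1}-q_i$, and $g'-q_T$ lie in $\mathcal C$. Their sum is $g'-g$. ∎

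We prove Lemma 2 in a quantitative form. The idea is to append $c$ small features that steer the score of each record to a chosen point.

A *witness of size $P$* for a slope $g$ is a pair $(a,y)$ with $a\in H$ and $\|a\|\le P$, such that $\ell_y$ is affine with gradient $g$ within distance $1/P$ of $a$. For a kink, we instead require (3) for $\|z\|\le1/P$.

There is a slope $g^\circ$ with a witness $(a^\circ,y^\circ)$ satisfying $\langle a^\circ,g^\circ\rangle<0$. To see this, take a generic $s$ in an open set where $\ell_y$ vanishes. By convexity, the directional derivative of $\ell_y$ at $0$ along $s$ is negative. A small positive multiple of $\Pi s$ then serves as $a^\circ$.

We say that a linkage *has size $P$* if $P\ge\max\{c,J\}$ and:

- its kinks $\nu_j=g_j^+-g_j^-$ and the slopes $g,g',g_j^\pm,0,g^\circ$ have norm at most $P$ and witnesses of size $P$;
- $\langle a^\circ,g^\circ\rangle\le-1/P$;
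- the orbit $(a_o,y_o,g_o)_{o\le K}$ of $(a^\circ,y^\circ,g^\circ)$ under permutations has $K\le P$ elements.

Every linkage has some finite size. A matrix that commutes with all permutations and annihilates $\mathbf 1$ is a multiple of $\Pi$. By symmetry and by taking traces,

$$
\sum_og_o=0,\qquad \sum_oa_og_o^\top=-K\theta\,\Pi,\qquad \sum_og_og_o^\top=K\gamma\,\Pi,\tag{7}
$$

where $\theta=-\langle a^\circ,g^\circ\rangle/(c-1)\ge P^{-2}$ and $\gamma=\|g^\circ\|^2/(c-1)\ge P^{-5}$.

For $n\ge2K$, put $Q=\lfloor n/(2K)\rfloor$ and $M=\sqrt{\kappa QK\theta}$. Then $n/4\le QK\le n/2$ and $M\ge\sqrt C/(2P)$. *Lift* the linkage by appending $a/M$ to each feature, where $a$ is the witness point of the corresponding slope or kink. Denote the lifted features by $\tilde x,\tilde x',\tilde x_j$, and the lifted solution of (4)–(5) by $(\tilde V,\tilde\lambda,\tilde\beta)$.

**Lemma 3.** *Take a linkage of size $P$ whose features have norm at most $\rho<1$. Let $m\ge1$, $C\ge16P^4/(1-\rho)^2$, and*

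$$
n\ge P^{14}m\big(1+\|\tilde\lambda\|_\infty+C\|\tilde V\|+C\|\tilde\beta\|\big).\tag{8}
$$

*Then there are datasets of size $n$ in dimension $d_0+c$, differing in at most $m$ records, with $W_{D'}-W_D=\kappa m\tilde V$.*

*If the linkage is basic, the first $d_0$ rows of $\tilde V$ equal $V$. If moreover the basis of $H$ dual to $(\nu_j)$ has norms at most $\chi$, where $\chi\ge1$, then $n\ge P^{20}Cm\chi^2$ implies (8).*

**Proof.** We have $P/M\le(1-\rho)/2$, so the lifted features lie in the unit ball. Put $N=\lceil m(1+\|\tilde\lambda\|_\infty)\rceil$. We list the records of $D$ and assign a vector to each. Every record takes the label of its witness.

1. *Load.* Take $m$ records at $\tilde x$, each assigned $g$.
2. *Joints.* For each $j$, take $2N$ records at $\tilde x_j$. Assign $g_j^+$ to half of them and $g_j^-$ to the other half.
3. *Counterweights.* For each record above, let $h$ be its assigned slope and $(a,y)$ the witness of $h$. For each of the $c-1$ nontrivial cyclic shifts $\tau$, add the record $((0,\tau a/M),\tau y)$, assigned $\tau h$.

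The $c$ cyclic shifts of a vector in $H$ sum to zero, so the vectors assigned so far sum to zero. The number of these records is $n_1=c(m+2NJ)\le5P^{-12}n$. Let $R=\sum_ix_ig_i^\top$, summed over them, and let $R_2$ be its last $c$ rows. Then $R\Pi=R$, $\|R\|\le n_1P$ and $\|MR_2\|\le n_1P^2$.

4. *Ballast.* For each $o\le K$, take $Q$ records with label $y_o$, assigned $g_o$, at
$$z_o=(0,a_o/M)-\frac{Rg_o}{QK\gamma}.$$
These features have norm at most $\frac12+20P^{-5}\le1$.
5. *Padding.* Fill up to $n$ records with copies of $((0,a/M),y)$, where $(a,y)$ witnesses the slope $0$. Assign them $0$.

*Solution for $D$.* By (7), all assigned vectors sum to zero, and

$$
-\kappa\sum_ix_ig_i^\top=-\kappa\left[R-\binom{0}{QK\theta\Pi/M}-R\right]=\binom0{M\Pi}=:W^0.
$$

Under $(W^0,0)$, each non-ballast record has its witness point as its score. A ballast score differs from $a_o$ by at most

$$
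\frac{n_1P^3}{QK\gamma}\le20P^{-4}\le\frac1{2P}.
$$

So every assigned vector is a subgradient, and (2) gives $W_D=W^0$.

*Solution for $D'$.* Replace the $m$ load records by records at $\tilde x'$, assigned $g'$. Reassign each record of joint $j$ the vector

$$
\tfrac12(g_j^++g_j^-)+\frac{m\tilde\lambda_j}{2N}\nu_j\in[g_j^-,g_j^+].
$$

The total assigned to joint $j$ changes by $m\tilde\lambda_j\nu_j$. By (4), both equations in (2) then hold at $(W^0+\kappa m\tilde V,\ \kappa m\tilde\beta)$.

By (8), each score moves by at most $P^{-14}$, so it stays at distance less than $1/P$ from its witness point. By (5), the score of joint $j$ moves orthogonally to $\nu_j$, so its subdifferential is still $[g_j^-,g_j^+]$. All assigned vectors are therefore subgradients, and $W_{D'}=W^0+\kappa m\tilde V$.

*Basic linkages.* Here $\lambda$ does not depend on the features, so $\tilde\lambda=\lambda$ and the first $d_0$ rows of $\tilde V$ are $V$. In terms of the dual basis $(\nu_j^*)$,

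$$
\lambda_j=\langle g-g',\nu_j^*\rangle,\qquad \tilde\beta=-\sum_j\langle\nu_j,\tilde V^\top\tilde x_j\rangle\nu_j^*.
$$

Thus $\|\lambda\|_\infty\le2P\chi$, $\|\tilde V\|\le3P^3\chi$ and $\|\tilde\beta\|\le3P^5\chi^2$. The bracket in (8) is at most $CP^6\chi^2$. ∎

**Proof of Lemma 2.** Multiply the features by $\rho<1$ and lift. Since (4)–(5) is nonsingular, its solution depends continuously on $(\rho,1/M)$ near $(1,0)$. Fix $\rho$ close to $1$. For all large $C$, the bound $M\ge\sqrt C/(2P)$ puts the first $d_0$ rows of $\tilde V$ within $\eta$ of $V$ and keeps $\tilde V,\tilde\lambda,\tilde\beta$ bounded. For large $C_0$, the hypotheses of Lemma 3 then hold. ∎

**Proof of Theorem 1.** Lemma 2 with $m=1$ shows that the supremum is at least $\Gamma$.

For the upper bound, suppose that $D'$ replaces a record with feature $x$ by one with feature $x'$. Take optimal pairs $(W,b),(W',b')$ and subgradients as in (2). Let $g,g'$ be the subgradients of the two exchanged records. Put $U=(W'-W)/\kappa$ and $\beta=(b'-b)/\kappa$.

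Apply Lemma 1 to every common record and subtract the two versions of (2). This gives a finite list of pairs $(x_j,\nu_j)$ and coefficients $\lambda_j\ge0$ such that

$$
U=V(\lambda),\qquad \mu\beta=g-g'-\sum_j\lambda_j\nu_j,\qquad \langle\nu_j,U^\top x_j+\beta\rangle\ge0,\tag{9}
$$

where $V(\lambda)$ is the first expression in (4). This step is valid for all $\mu\ge0$.

Now let $\mu=0$. On the polyhedron $\{\lambda'\ge0:\sum_j\lambda_j'\nu_j=g-g'\}$, the inequalities in (9) give

$$
\langle V(\lambda'),U\rangle\le\langle xg^\top-x'g'^\top,U\rangle+\langle g-g',\beta\rangle.
$$

The left side is affine and bounded above, so it attains its maximum at a vertex $\lambda^*$. The kinks in the support of a vertex are linearly independent. Moreover,

$$
\|U\|^2=\langle V(\lambda),U\rangle\le\|V(\lambda^*)\|\,\|U\|.
$$

Extend the support to a basis of $H$ consisting of kinks. With the basis and features fixed, the matrix in (6) is linear in $(g,g')$. Subgradients are convex combinations of slopes, so $\|V(\lambda^*)\|\le\Gamma$. ∎

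### A.2 Proof of Theorem 2

Rescaling a kink does not change a response, so we may normalize kinks freely. Swapping the largest and smallest entries of a suitable slope shows that, for any $k\ne l$, there are slopes with $g-g'=\omega(e_k-e_l)$.

Suppose that $e_k-e_l=\sum_j\lambda_j\nu_j$ for linearly independent unit kinks. Extend them to a basis. Take $x=x'=0$ and independent random signs $x_j$. The expected squared norm of the response is $\omega^2\|\lambda\|^2$, so

$$
\Gamma\ge\omega\|\lambda\|.\tag{10}
$$

**(a)** Let $\nu$ be a unit kink and $t$ a median entry of $\nu$. A median is within one standard deviation of the mean, so $t^2\le1/c$. The vector $u=\nu-t\mathbf 1$ therefore has $\|u\|^2=1+ct^2\le2$. Let $r\in[1,c-1]$ be its number of nonzero entries, and let $u_*$ be one of smallest magnitude among them. Then $u_*^2\le2/r$.

*Case $r=1$.* Every $\Pi e_k$ is a multiple of a kink, and

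$$
e_1-e_2=-2\Pi e_2-\sum_{k\ge3}\Pi e_k.
$$

After normalization, $\|\lambda\|^2=(c+2)(c-1)/c\ge c$.

*Case $r=c-1$.* Swap the entries $t+u_*$ and $t$ of $\nu$ to obtain $\nu'$, so that $\nu-\nu'=u_*(e_k-e_l)$. The two kinks are independent: otherwise $\nu'=-\nu$, which forces $\nu\propto e_k-e_l$ and $r=2<c-1$. Hence $\|\lambda\|^2=2/u_*^2\ge c-1$.

*Case $2\le r\le c-2$.* Put $T=\lfloor(c-2)/r\rfloor$. Choose, all disjoint, classes $p_0,\dots,p_T$, blocks $Z_1,\dots,Z_T$ of $r-1$ classes each, and one spare class. Let $u^{(j)}$ place the other $r-1$ nonzero entries of $u$ on $Z_j$. The vectors

$$
\nu_j^-=t\mathbf 1+u^{(j)}+u_*e_{p_{j-1}},\qquad \nu_j^+=t\mathbf 1+u^{(j)}+u_*e_{p_j}
$$

are permutations of $\nu$.

They are independent. In a vanishing combination, the spare class shows that the multiples of $\mathbf 1$ cancel. Block $Z_j$ then shows that $\nu_j^\pm$ have opposite coefficients. Finally, the vectors $e_{p_j}-e_{p_{j-1}}$ are independent.

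Since $\sum_j(\nu_j^+-\nu_j^-)=u_*(e_{p_T}-e_{p_0})$, we get

$$
\|\lambda\|^2=2T/u_*^2\ge Tr\ge\max\{r,c-1-r\}\ge(c-1)/2.
$$

In each case, (10) proves the claim.

**(b)** A basis of pairwise kinks is a spanning tree on the classes. Fix its joints. For $h\in H$ with coordinates $\lambda_j(h)$, put

$$
\Phi_x(h)=xh^\top-\sum_j\lambda_j(h)x_j\nu_j^\top.
$$

For $h=e_k-e_l$, the sum runs along the tree path from $k$ to $l$. Each column of $\Phi_x(h)$ is then zero or a signed sum of two features, so $\|\Phi_x(h)\|\le2\sqrt c$. Every $h\in H$ is a nonnegative combination of such differences with total weight $\|h\|_1/2$. Therefore

$$
\|V\|=\|\Phi_x(g)-\Phi_{x'}(g')\|\le2L_1\sqrt c.
$$

For the lower bound, let $q=2\lfloor c/2\rfloor$. Take $g-g'=\omega(e_1-e_q)$ and $x=x'=1$. For $j<c$, take $\nu_j=e_j-e_{j+1}$ and $x_j=(-1)^j$. Then $\lambda_j=\omega$ for $j<q$, any remaining coefficient is zero, and the first $q$ entries of $V$ are $\pm2\omega$.

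**(c)** Among the nonzero entries of the unit kink, two have the same sign. Call them $\alpha_1,\alpha_2$, with $|\alpha_1|\le|\alpha_2|$, and let $\alpha_3$ be a third. Fix an integer $0\le T\le(c-r-1)/3$. Choose a set $Z$ of $r$ classes, and further distinct classes $p_0$ and $k_j,l_j,p_j$ for $1\le j\le T$.

Write $[v]$ for a permutation of the kink that agrees with $v$ outside $Z$. Take the following kinks, in order:

- $r-1$ independent permutations supported in $Z$;
- $\nu_0=[\alpha_3e_{p_0}]$;
- for $j=1,\dots,T$, the three kinks
$$[\alpha_1e_{k_j}+\alpha_3e_{p_{j-1}}],\qquad[\alpha_1e_{l_j}+\alpha_3e_{p_{j-1}}],\qquad[\alpha_1e_{k_j}+\alpha_2e_{l_j}+\alpha_3e_{p_j}];$$
- $[\alpha_3e_k]$ for each remaining class $k$.

After the first $r-1$, each kink introduces exactly one new class. They therefore form a basis of $H$. Define $\zeta\in\mathbb R^c$ by

$$
\zeta_{p_j}=(1+\alpha_2/\alpha_1)^j,\qquad \zeta_{k_j}=\zeta_{l_j}=-\alpha_3\zeta_{p_{j-1}}/\alpha_1,
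$$

and zero elsewhere. It is orthogonal to every basis vector except $\nu_0$, and $\langle\nu_0,\zeta\rangle=\alpha_3$. Expand $e_{p_T}-e_z$ in the basis, for some $z\in Z$, and pair with $\zeta$. This gives $\lambda_0\alpha_3=\zeta_{p_T}\ge2^T$, so $|\lambda_0|\ge2^T$. Apply (10) with the largest allowed $T$. ∎

### A.3 Proof of Theorem 3

**Upper bound.** Start from (9). Let $h_k$ be the norm of column $k$ of $U$, and put $I_k=[\beta_k-h_k,\beta_k+h_k]$. We close the gaps between these intervals. Let $\Lambda$ be the length of their union, and define

$$
\psi(t)=\int_0^t1_{\bigcup_kI_k},\qquad \hat\beta_k=\psi(\beta_k).
$$

The map $\psi$ is nondecreasing and is a translation on each $I_k$. For $\|z\|\le1$, it follows that

$$
(U^\top z+\hat\beta)_k=\psi\big((U^\top z+\beta)_k\big).
$$

Since the kinks are pairwise, the inequalities in (9) still hold with $\hat\beta$ in place of $\beta$. Also $\beta_k\hat\beta_k\ge\hat\beta_k^2$. Pairing the two equations in (9) with $U$ and $\hat\beta$ gives

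$$
E:=\|U\|^2+\mu\|\hat\beta\|^2\le\langle g,U^\top x+\hat\beta\rangle-\langle g',U^\top x'+\hat\beta\rangle\le2\Lambda.
$$

The last step uses that $g,g'\in H$ have $\ell_1$ norm at most $2$, and that $\psi(\mathbb R)$ is an interval of length $\Lambda$.

That interval is covered by the intervals $[\hat\beta_k-h_k,\hat\beta_k+h_k]$. Comparing lengths gives $\Lambda^2\le4cE$. Comparing integrals of $|t|$ gives

$$
\Lambda^2/4\le\sum_k\big(2h_k|\hat\beta_k|+h_k^2\big)\le(\mu^{-1/2}+1)E.
$$

Since $E^2\le4\Lambda^2$, we obtain $\|U\|^2\le E\le16\min\{c,1+\mu^{-1/2}\}$.

**Lower bound.** Consider any linkage with scalar features and $x=x'=0$, and regard $V$ as a vector in $H$. If $(v,\zeta)\in\mathbb R^c\times\mathbb R^c$ satisfies $\langle\nu_j,x_jv+\zeta\rangle=0$ for all $j$, then (4) gives

$$
\langle V,v\rangle+\mu\langle\beta,\zeta\rangle=\langle g-g',\zeta\rangle.\tag{11}
$$

Let $T=\min\{c,\lceil\mu^{-1/2}\rceil+1\}$, so that $T\ge2$ and $\mu T^2\le9$. Take $g=-g'=e_1-e_T$ and the joints $((-1)^j,e_j-e_{j+1})$ for $j<T$.

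Apply (11) with $v_k=(-1)^{k+1}$ and $\zeta_k=-2k$ for $k\le T$, and zero elsewhere. The right side is $4(T-1)\ge2T$, while $\|v\|^2+\mu\|\zeta\|^2\le37T$. By Cauchy–Schwarz, $\|V\|^2+\mu\|\beta\|^2\ge4T/37$.

Applying (11) to $(V,\beta)$ itself and using (5),

$$
\|V\|^2+\mu\|\beta\|^2=2(\beta_1-\beta_T)\le2\sum_{j<T}|V_j-V_{j+1}|\le4\sqrt T\,\|V\|.
$$

Hence $\|V\|\ge\sqrt T/37$, and Lemma 2 finishes the proof. ∎

### A.4 Proof of Theorem 4

For $k<c$, let $v_k$ run periodically through $-3,1,2$, starting with $v_1=-3$, and let $\zeta_k=k/2$. Put $(v_c,\zeta_c)=(\sqrt c,0)$. Consider the following $2c-3$ pairs of classes:

- $\{1,2\}$;
- $\{k-2,k\}$ and $\{k-1,k\}$ for $3\le k<c$;
- $\{1,c\}$ and $\{2,c\}$.

For each pair $\{k,l\}$, take a joint with kink proportional to $e_k-e_l$ and scalar feature

$$
x_{kl}=-\frac{\zeta_k-\zeta_l}{v_k-v_l}\in[-1,1].
$$

Take loads with $x=x'=0$ and $g-g'=\omega(e_{c-1}-e_1)$.

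Each class $k\ge3$ has two joints to earlier classes, and their features differ. For $k<c$, this is because none of $-3,1,2$ is the midpoint of the other two. For $k=c$, the features are $1/(2\sqrt c+6)$ and $1/(\sqrt c-1)$.

Equations (5) say that the affine functions $f_k(t)=V_kt+\beta_k$ satisfy $f_k(x_{kl})=f_l(x_{kl})$. The pair $f_1,f_2$ has three free parameters and determines all later functions. So these equations have a three-dimensional solution space in $\mathbb R^{2c}$, which also shows that the joints are independent. The space is spanned by $(v,\zeta)$, $(\mathbf 1,0)$ and $(0,\mathbf 1)$.

Since $V\in H$, we have $V=\alpha\Pi v$ for some $\alpha$. Identity (11) with $\mu=0$, together with $\|v\|^2\le10c$, gives

$$
\alpha=\frac{\omega(c-2)}{2\|\Pi v\|^2}\ge\frac\omega{40}.
$$

Since $\sum_{k<c}v_k\le0$, we have $(\Pi v)_c\ge\sqrt c-1/\sqrt c\ge\frac34\sqrt c$. Thus

$$
V_c\ge3\omega\sqrt c/160>\omega\sqrt c/60.
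$$

Lemma 2 with $m=\lfloor1/\epsilon\rfloor$ gives two datasets whose weights differ in entry $(1,c)$ by at least $\kappa m\omega\sqrt c/60$. Remark 2 gives the bound for that entry. Padding with zero features and permuting features and classes gives it for every entry. ∎

### A.5 Proof of Theorem 5

**Lower bound.** We first give witnesses of polynomial size. Use label $1$ and the projections onto $H$ of the following points, whose omitted coordinates all equal $-2$.

| Point | Maximizing sets $I$ | Witness for |
|---|---|---|
| $(0,\dots)$ | $\{1\}$ | the slope $0$ |
| $(\frac12,0,\dots)$ | $\{1,2\}$ | $g^\circ=g^-=(e_2-e_1)/2$ |
| $(0,0,0,\dots)$ | $\{1,2,3\}$ | $g^+=(e_2+e_3-2e_1)/3$ |
| $(0,0,-\frac12,\dots)$ | $\{1,2\}$ and $\{1,2,3\}$ | the kink $(2e_3-e_1-e_2)/6$ |

At each point, every other $\phi_I$ is at least $1/6$ below the maximum, and each $\phi_I$ is $1$-Lipschitz. Also $\langle a^\circ,g^\circ\rangle=-1/4$ and $K=c(c-1)$. Any basic linkage built from permutations of these slopes and this kink therefore has size $P=c^3$.

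Use the basis from the proof of Theorem 2(c), with $r=3$ and $0\le T\le(c-4)/3$. Take $g=-g'=(e_{p_T}-e_z)/2$. Give the joint $\nu_0$ the scalar feature $1/2$, and set all other features to zero. Since $|\lambda_0|\ge2^T$ for unit kinks, $\|V\|\ge2^{T-1}$.

To bound the dual basis, solve $\langle\nu_j,\xi\rangle=t_j$ for $|t_j|\le1$ in the listed order. Here $\alpha_1=\alpha_2=-\alpha_3/2$. The entries of $\xi$ on $Z$, on $p_0$ and on the remaining classes can be taken to be $O(1)$. The others satisfy

$$
\xi_{k_j},\ \xi_{l_j}=2\xi_{p_{j-1}}+O(1),\qquad \xi_{p_j}=\tfrac12(\xi_{k_j}+\xi_{l_j})+O(1).
$$

All entries are thus $O(2^T)$. Projecting onto $H$ gives $\chi=O(\sqrt c\,2^T)$.

Apply Lemma 3 with $\rho=1/2$ and $m=\lfloor1/\epsilon\rfloor$. For some absolute constant $B$, its hypotheses hold when $C\ge c^B$ and $4^T\le n\epsilon/(c^BC)$. Choose the largest admissible $T$, which exists when $n\epsilon\ge c^BC$. Then

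$$
2^T\ge\tfrac12\min\Big\{2^{(c-4)/3},\ \sqrt{n\epsilon/(c^BC)}\Big\}.
$$

By Remark 2, the expected error on some dataset is at least $\kappa m2^{T-1}/10\ge2^TC/(40n\epsilon)$. This proves the lower bound for a large enough absolute constant $A$.

**Upper bound.** Since $F_D(0,0)\le C$, we have $\|W_D\|\le S:=\sqrt{2C}$. We claim that some optimal bias lies in $[-1-2S,0]^c$.

Shift an optimal $b$ so that its largest entry is $b_l=0$. If $b_k<-1-2S$, raise it to $-1-2S$. Both before and after this change, every record has $s_k+1\le s_l=\phi_{\{l\}}(s)$. For $I\ni k$ with $|I|\ge2$,

$$
\phi_I(s)=\frac{(|I|-1)\phi_{I\setminus\{k\}}(s)+(s_k+1)}{|I|},
$$

and $\phi_{\{k\}}(s)=s_k<s_l$. So the maximum of $\phi_I$ is attained by a set avoiding $k$, and it does not change. The term $-s_y$ does not increase. This proves the claim.

On the convex body $\{\|W\|\le S\}\times[-1-2S,0]^c$, every loss lies in $[0,2+4S]$. Remark 3 applies with $p=c(d+1)$ and $\Delta=O(C^{3/2}/n)$. Since $F_D(W,b)-\min F_D\ge\frac12\|W-W_D\|^2$, the sampled weights satisfy

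$$
\mathbb E\|\hat W-W_D\|^2=O\big(cd\,C^{3/2}/(n\epsilon)\big).
$$

Jensen's inequality completes the proof. ∎
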